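# Mixing time as the effective horizon of policy mirror descent for average-reward Markov decision processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study policy mirror descent (PMD) with the Kullback–Leibler divergence on average-reward Markov decision processes whose policies all mix within $t_{\rm mix}$ steps. Existing rates faster than $1/\sqrt K$ involve a distribution mismatch coefficient or the smallest stationary probability, and $t_{\rm mix}$ controls neither. We remove these quantities without changing the algorithm. With any constant stepsize $\lambda$, exact PMD has optimality gap $O((t_{\rm mix}\log t_{\rm mix}+\lambda^{-1}\log|\mathcal A|)/K)$ after $K$ iterations. With slowly increasing stepsizes, or with entropy regularization, it reaches accuracy $\epsilon$ in $O(t_{\rm mix}\log t_{\rm mix}\log(t_{\rm mix}/\epsilon))$ iterations. Both results extend to inexact critics. For unregularized problems, their dependence on $t_{\rm mix}$ is optimal among all stepsize rules, up to logarithmic factors. We also show that, unlike in discounted problems, the growth of the stepsizes must be limited: if they double at every iteration, the worst-case cumulative optimality gap is $2^{\Theta(t_{\rm mix})}$.

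## 1 Introduction

The difficulty of a discounted Markov decision process (DMDP) is measured by its effective horizon $(1-\gamma)^{-1}$. An average-reward Markov decision process (AMDP) has no discount factor, and the usual substitute is the uniform mixing time $t_{\rm mix}$. This substitution has been justified for the minimax sample complexity (Jin and Sidford, 2021; Wang et al., 2024). It has also been justified for value-based methods, since a restarted Halpern iteration halves the Bellman residual every $O(t_{\rm mix})$ steps (Zurek and Chen, 2026). We ask whether it holds for policy-based first-order methods.

The basic method of this class is policy mirror descent (PMD), also known as natural policy gradient. On DMDPs it converges at the rate $O(1/K)$ for every constant stepsize, with constants independent of the state space (Agarwal et al., 2021). It converges linearly under regularization or increasing stepsizes (Cen et al., 2022; Lan, 2023; Xiao, 2022), and adaptive stepsizes attain the optimal rate $\gamma^K$ (Johnson et al., 2023).

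For AMDPs, the available guarantees are of two kinds. Arguments from online learning need only mixing, but give the slow rate $1/\sqrt K$ (Even-Dar et al., 2009; Li, Wu and Lan, 2022). Faster rates depend on stationary probabilities:

- Li, Wu and Lan (2022), whose framework we adopt, obtain a contraction factor $\Gamma$, where $1-\Gamma$ is a lower bound on all stationary probabilities of all policies. Thus $(1-\Gamma)^{-1}$ is at least the number of states.
- Related constants appear in Murthy et al. (2023), Sun et al. (2024) and Lee and Ryu (2026).
- The sharpest results we know are due to Arda and Eryilmaz (2026). They obtain $O(1/K)$ and $(1-1/\bar\chi)^K$ rates, where $\bar\chi$ bounds the ratio between the stationary distributions of an optimal policy and of the iterates. They show that the linear rate is tight as a function of $\bar\chi$, and note that doubling the stepsize achieves it without knowing $\bar\chi$.

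The coefficient $\bar\chi$ can be exponential in the number of states even when $t_{\rm mix}$ is constant.

The obstacle is the following. Discounted analyses use the fact that values increase at every state and are bounded, so the total improvement is bounded. Differential values are defined only up to additive constants. They can be normalized to increase at every state, but they may then drift upward for a long time as the stationary distribution moves. We show that PMD limits this drift because its iterates remember their past evaluations. We also show that the protection is lost when rapidly growing stepsizes erase this memory.

### 1.1 Main contributions

Let $G$ be the largest factor by which the stepsize grows during $t_{\rm mix}$ iterations.

- **Convergence for every constant stepsize.** For nondecreasing stepsizes, the optimality gaps of exact PMD sum to $O(G^{64}t_{\rm mix}\log(2t_{\rm mix})+\lambda_0^{-1}\log|\mathcal A|)$ (Theorem 1). The case $G=1$ is the average-reward counterpart of the theorem of Agarwal et al. (2021). Transient states are allowed.
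- **Linear convergence.** With geometrically increasing stepsizes or entropy regularization, the last iterate converges linearly at a rate that depends only on $t_{\rm mix}$ and the growth ratios (Theorem 2). For a suitable fixed schedule, the error bound halves every $O(t_{\rm mix}\log(2t_{\rm mix}))$ iterations. Without regularization, no schedule can improve this beyond $O(t_{\rm mix})$ (Proposition 2).
- **Exponential slowdown under fast growth.** A power of $G$ is unavoidable (Theorem 3). In particular, PMD with doubling stepsizes and an exact critic can stall for $2^{\Omega(t_{\rm mix})}$ iterations.

### 1.2 Notation

Inequalities between vectors are entrywise, and scalars are identified with constant vectors. We write $\|f\|_{\rm sp}=\max f-\min f$. For policies $\pi,\pi'$, the vector $\mathrm{KL}(\pi\|\pi')$ has entries $\mathrm{KL}(\pi(\cdot|s)\|\pi'(\cdot|s))$. A *block* is a finite interval $I$ of nonnegative integers, and $x(I)=\sum_{k\in I}x_k$ for a scalar sequence $(x_k)$. The letter $C$ denotes a universal constant that may change from line to line. No constant has been optimized.

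## 2 Background and problem setting

### 2.1 Average-reward Markov decision processes

An AMDP has finite state and action spaces $\mathcal S$ and $\mathcal A$ with $|\mathcal A|\ge2$, a kernel $\mathsf P$, and rewards $r(s,a)\in[0,1]$. Policies are stationary and randomized, and $\pi_0$ is the uniform policy. Given $\omega\ge0$, a policy $\pi$ has transition matrix $P_\pi$ and regularized reward
$$r_\pi(s)=\sum_a\pi(a|s)r(s,a)-\omega\,\mathrm{KL}(\pi\|\pi_0)(s).$$
These rewards lie in an interval of length $\bar r:=1+\omega\log|\mathcal A|$. We write $\mathcal L_\pi f:=f-P_\pi f$. Our only assumption on the AMDP is the mixing assumption of Li, Wu and Lan (2022).

**Assumption 1.** There is an integer $t\ge1$ such that every policy $\pi$ has a stationary distribution $\nu^\pi$ with $\max_s\|P_\pi^t(s,\cdot)-\nu^\pi\|_1\le 1/2$.

The least such $t$ is $t_{\rm mix}$, and any valid $t$ may be used below. Two rows of $P_\pi^t$ are within total variation distance $1/2$. Since $f=\sum_{j<t}P_\pi^j\mathcal L_\pi f+P_\pi^tf$, it follows that
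$$\|f\|_{\rm sp}\le 2t\,\|\mathcal L_\pi f\|_{\rm sp}.\tag{1}$$

The average reward is $\rho(\pi)=\langle\nu^\pi,r_\pi\rangle$. The differential value function solves $\mathcal L_\pi V^\pi=r_\pi-\rho(\pi)$. It is unique up to a constant, and $\|V^\pi\|_{\rm sp}\le2t\bar r$. We set $Q^\pi=r+\mathsf PV^\pi$.

There is an optimal policy $\pi^*$, with associated quantities $\rho^*,V^*,\nu^*$, such that
$$r_\pi+P_\pi V^*\le V^*+\rho^*\quad\text{for all }\pi.\tag{2}$$
This follows from the usual vanishing-discount argument (Puterman, 1994, Section 8.4). That argument also covers $\omega>0$, because the proof of (1) bounds the span of the discounted optimal values by $2t\bar r$.

### 2.2 Policy mirror descent with an inexact critic

The method starts from $\pi_0$ and uses stepsizes $\lambda_k>0$. At iteration $k$ a critic returns an estimate $\widehat Q_k$ of $Q^{\pi_k}$, and the actor sets
$$\pi_{k+1}(\cdot|s)=\arg\max_{p}\Big\{\lambda_k\big[\langle\widehat Q_k(s,\cdot),p\rangle-\omega\,\mathrm{KL}(p\|\pi_0(\cdot|s))\big]-\mathrm{KL}(p\|\pi_k(\cdot|s))\Big\}.\tag{3}$$
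This is Algorithm 1 of Li, Wu and Lan (2022) with the entropy regularizer, written for rewards. The critic error is
$$\varsigma_k:=\max_s\|\widehat Q_k(s,\cdot)-Q^{\pi_k}(s,\cdot)\|_{\rm sp}.$$
Our upper bounds hold on every sample path, so $\varsigma_k$ may include both sampling error and function approximation error.

The stepsizes enter the analysis through
$$g_k:=\lambda_{k+1}(\lambda_k^{-1}+\omega),\qquad w_k:=\prod_{j<k}g_j,\qquad G:=\sup_k\frac{w_{k+t}}{w_k}.$$
When $\omega=0$, we have $w_k=\lambda_k/\lambda_0$.

Section 3 proves the convergence guarantees. Section 4 presents the lower bounds, with the longer proof deferred to Appendix A.

## 3 Upper bounds: Convergence of PMD under mixing alone

Throughout this section we assume that $g_k\ge1$ for all $k$ and that $G<\infty$. Write $\rho_k=\rho(\pi_k)$, $\Delta_k=\rho^*-\rho_k$ and $V_k=V^{\pi_k}$. We choose the additive constants so that
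$$\min_s\,(V_{k+1}-V_k)(s)=0\quad\text{for all }k,$$
and we define
$$u_k:=V^*-V_k,\qquad \ell_k:=\min_s u_k(s).$$
Both sequences are nonincreasing. The drift described in the introduction is $\ell_0-\ell_k$.

### 3.1 Improvement over a block of iterations

Let $A_k(\pi):=r_\pi+P_\pi V_k-V_k-\rho_k$ be the advantage of $\pi$ over $\pi_k$. Then
$$\mathcal L_\pi(V^\pi-V_k)=A_k(\pi)-(\rho(\pi)-\rho_k).\tag{4}$$
In the next lemma, the upper bound is the familiar three-point inequality. The lower bound uses the fact that this inequality comes from an identity.

**Lemma 1.** Let $y_k^\pi:=\mathrm{KL}(\pi\|\pi_k)/\lambda_k$. For every policy $\pi$,
$$-\varsigma_k\le A_k(\pi)-(y_k^\pi-g_ky_{k+1}^\pi)\le A_k(\pi_{k+1})+\varsigma_k .$$

*Proof.* Fix a state. We have
$$A_k(\pi)=\langle Q^{\pi_k},\pi-\pi_k\rangle-\omega\,\mathrm{KL}(\pi\|\pi_0)+\omega\,\mathrm{KL}(\pi_k\|\pi_0).$$
Let $\widehat A_k(\pi)$ be the same expression with $\widehat Q_k$ in place of $Q^{\pi_k}$. By the optimality condition of (3), $\widehat Q_k$ equals $(\omega+\lambda_k^{-1})\log\pi_{k+1}-\lambda_k^{-1}\log\pi_k$ up to a constant. Substitution gives
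$$\widehat A_k(\pi)=y_k^\pi-g_ky_{k+1}^\pi+g_ky_{k+1}^{\pi_k}.$$
The last term is nonnegative, and taking $\pi=\pi_{k+1}$ shows that it is at most $\widehat A_k(\pi_{k+1})$. Removing the hats changes each of $\widehat A_k(\pi)$ and $\widehat A_k(\pi)-\widehat A_k(\pi_{k+1})$ by at most $\varsigma_k$. ∎

By (4) and $V_{k+1}\ge V_k$, we have $A_k(\pi_{k+1})\le u_k-u_{k+1}+\Delta_k-\Delta_{k+1}$. Applying Lemma 1 and (4) to $\pi^*$, with $y_k:=y_k^{\pi^*}$, we obtain
$$\mathcal L_{\pi^*}u_k+\Delta_{k+1}\le u_k-u_{k+1}+y_k-g_ky_{k+1}+\varsigma_k.\tag{5}$$

Call a vector $f$ *$(\pi,\eta)$-superharmonic* if $\mathcal L_\pi f\ge-\eta$. For a block $I$, define the weighted averages
$$V_I:=\frac1{w(I)}\sum_{k\in I}w_kV_k,\qquad u_I:=V^*-V_I,\qquad \ell_I:=\min_su_I(s).$$
Also set $\delta_k:=\rho_{k+1}-\rho_k+\varsigma_k$.

The next lemma says that an iterate improves on the average of its immediate predecessors, over a block of any length. It is a form of the known fact that exponential weights has nonnegative regret (see Gofer and Mansour, 2016).

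**Lemma 2.** For every $k$, we have $\delta_k\ge0$, and $u_k$ is $(\pi_k,\Delta_k)$-superharmonic. For every block $I=[a,c)$:

1. $V_c-V_I$ is $(\pi_c,\delta(I))$-superharmonic;
2. $u_I$ is $(\pi_c,\Delta_c+\delta(I))$-superharmonic.

*Proof.* The claim about $u_k$ follows from (2). Multiply the lower bound of Lemma 1 for $\pi=\pi_c$ by $w_k$ and sum over $k\in I$. The divergences telescope to $w_ay_a^{\pi_c}\ge0$, because $y_c^{\pi_c}=0$. By (4),
$$\mathcal L_{\pi_c}(V_c-V_I)\ge-\frac1{w(I)}\sum_{k\in I}w_k(\rho_c-\rho_k+\varsigma_k).$$
Taking $I=\{k\}$ and integrating against $\nu^{\pi_{k+1}}$ gives $\delta_k\ge0$. Hence $\rho_c-\rho_k+\varsigma_k\le\delta(I)$ for all $k\in I$, which proves part 1. Part 2 follows from $u_I=u_c+(V_c-V_I)$. ∎

In particular, $\Delta_{k+1}\le\Delta_k+\varsigma_k$.

### 3.2 Common near-minimizers

The *core* of a $(\pi,\eta)$-superharmonic vector $f$ is the set $\{s:f(s)\le\min f+4t\eta\}$.

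**Lemma 3.** Any two cores intersect, even if they arise from different policies.

*Proof.* Suppose that the cores $\mathcal C$ and $\mathcal C'$ of $(f,\pi,\eta)$ and $(f',\pi',\eta')$ are disjoint. Consider the policy that follows $\pi$ on $\mathcal C$ and $\pi'$ elsewhere.

Start its chain at a minimizer of $f$, and stop it at time $t$ or upon leaving $\mathcal C$. The expected value of $f-\min f$ at the stopping time is at most $t\eta$. Outside $\mathcal C$ this function exceeds $4t\eta$. Hence the chain is in $\mathcal C$ at time $t$ with probability greater than $3/4$.

Likewise, from a minimizer of $f'$ the chain is in $\mathcal C'$ at time $t$ with probability greater than $3/4$. The two laws are at total variation distance greater than $1/2$, contradicting Assumption 1. ∎

**Lemma 4.** Let $I_1,\dots,I_4$ be consecutive blocks of equal length whose union $U$ has length at most $64t$. There is a core on which each difference $V_{I_{i+1}}-V_{I_i}$ varies by at most $768\,G^{64}t\,\delta(U)$.

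*Proof.* Write $U=[a,c)$, $\eta=\delta(U)$ and $U_i=I_i\cup\dots\cup I_4$. Let $f_i$ be $V_c-V_{U_i}$ shifted to have minimum zero. By Lemma 2, each $f_i$ is $(\pi_c,\eta)$-superharmonic.

Lemma 3 gives $\min(f_1+f_2)\le8t\eta$ and $\min(f_3+f_4)\le8t\eta$. These two sums are $(\pi_c,2\eta)$-superharmonic. A second application of Lemma 3 shows that $f=f_1+\dots+f_4$ has minimum at most $32t\eta$. The vector $f$ is $(\pi_c,4\eta)$-superharmonic, so $0\le f_i\le48t\eta$ on its core.

Up to a constant,
$$V_c-V_{I_i}=\frac{w(U_i)f_i-w(U_{i+1})f_{i+1}}{w(I_i)},$$
where the second term is absent for $i=4$. Since $w(U)\le4G^{64}w(I_i)$, this vector varies by at most $384\,G^{64}t\eta$ on the core of $f$. Taking differences proves the claim. ∎

### 3.3 Bounding the drift

Comparing consecutive iterates through Lemma 3 bounds the drift by $O(t\Delta_k)$ per iteration, which is too large by a factor of $t$. Comparing consecutive blocks of length about $16t$ incurs that cost only once per block. We pass from iterates to blocks by chaining over dyadic scales. Let
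$$H:=C_1G^{64}\,t\log(2t),$$
where $C_1$ is a sufficiently large universal constant. In particular, $H\ge10t$.

**Proposition 1.** For all $0\le a<b$,
$$\ell_a-\ell_b\le H\Delta_a+\sum_{k=a}^{b-1}\Big(\frac{\Delta_k}4+H\varsigma_k\Big).$$

*Proof.* The claim involves no iterate after $\pi_b$. We may therefore continue the run with an exact critic, so that $\varsigma_k=0$ for $k\ge b$. With $E:=\Delta_a+\varsigma([a,b))$, we then have
$$\Delta_c+\delta([a,c))\le E\quad\text{for all }c\ge a.\tag{6}$$

Let $T=2^n\in[16t,32t)$ and $N=\lceil(b-a)/T\rceil$. For $0\le j\le n$, partition $[a,a+(N+1)T)$ into blocks of length $2^j$, called the blocks of level $j$. To adjacent blocks $I,J$ of the same level we assign a core $\mathcal C(I,J)$ as follows.

- At level 0, where $I=\{k\}$, take the core of the $(\pi_{k+1},\delta_k)$-superharmonic vector $V_{k+1}-V_k$.
- At higher levels, take the core that Lemma 4 provides for the four halves of $I$ and $J$.

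Define
$$\kappa(I,J):=\max_{s\in\mathcal C(I,J)}(V_J-V_I)(s)\ge0,\qquad 
\Phi_j:=\ell_a-\ell_{[a,a+2^j)}+\sum\kappa(I,J),$$
where the sum runs over adjacent pairs of level $j$. Our normalization gives $\kappa(\{k\},\{k+1\})\le4t\delta_k$, so $\Phi_0\le4tE$.

*Step 1: from one level to the next.* Let $I=I_1\cup I_2$ and $J=I_3\cup I_4$ be adjacent blocks of level $j+1$, split into their halves. Then
$$V_J-V_I=\frac{w(I_1)}{w(I)}(V_{I_2}-V_{I_1})+(V_{I_3}-V_{I_2})+\frac{w(I_4)}{w(J)}(V_{I_4}-V_{I_3}).$$
By Lemma 3, the core $\mathcal C(I,J)$ meets each $\mathcal C(I_i,I_{i+1})$. Lemma 4 therefore yields
$$\kappa(I,J)\le\frac{w(I_1)}{w(I)}\kappa(I_1,I_2)+\kappa(I_2,I_3)+\frac{w(I_4)}{w(J)}\kappa(I_3,I_4)+CG^{64}t\,\delta(I\cup J).\tag{7}$$

Now let $I=I_1\cup I_2$ be the first block of level $j+1$. We have $u_{I_1}=u_I+\frac{w(I_2)}{w(I)}(V_{I_2}-V_{I_1})$. Evaluate this at a state common to $\mathcal C(I_1,I_2)$ and the core of $u_I$. By Lemma 2 and (6),
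$$\ell_{I_1}-\ell_I\le\frac{w(I_2)}{w(I)}\kappa(I_1,I_2)+4tE.\tag{8}$$

Add (8) to the sum of (7) over all adjacent pairs. Every term $\kappa$ of level $j$ receives total coefficient at most one. Indeed, a pair that straddles two larger blocks appears once. The pair of halves of a block $I$ appears at most twice, with coefficients $w(I_1)/w(I)$ and $w(I_2)/w(I)$.

By (6), the terms $\delta(I\cup J)$ sum to at most $2E$. Hence $\Phi_{j+1}\le\Phi_j+CG^{64}tE$, and
$$\Phi_n\le CG^{64}t\log(2t)\,E.\tag{9}$$

*Step 2: the top level.* Let $B_0,\dots,B_N$ be the blocks of level $n$, and write $B_i=[c_i-T,c_i)$. Evaluate $u_{B_{i-1}}=u_{B_i}+(V_{B_i}-V_{B_{i-1}})$ at a state common to $\mathcal C(B_{i-1},B_i)$ and the core of $u_{B_i}$. This gives
$$\ell_{B_{i-1}}-\ell_{B_i}\le\kappa(B_{i-1},B_i)+4t\big(\Delta_{c_i}+\delta(B_i)\big).$$
If $B_i\subseteq[a,b)$, then $\Delta_{c_i}\le\Delta(B_i)/T+\varsigma(B_i)$. For the at most two remaining blocks, $\Delta_{c_i}\le E$. Finally, $\ell_b\ge\ell_{B_N}$, because $B_N$ starts no earlier than $b$. Summing over $i$ gives
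$$\ell_a-\ell_b\le\Phi_n+16tE+\frac{4t}T\Delta([a,b)).$$
The result follows from (9) and $T\ge16t$. ∎

### 3.4 Convergence for nondecreasing stepsizes

**Theorem 1.** Suppose that Assumption 1 holds, $g_k\ge1$ for all $k$, and $G<\infty$. Then, for every $K\ge1$,
$$\sum_{k=0}^K\big(\rho^*-\rho(\pi_k)\big)\le2H\Big(\bar r+\sum_{k<K}\varsigma_k\Big)+\frac{2\log|\mathcal A|}{\lambda_0}.$$
In particular, exact unregularized PMD with any constant stepsize $\lambda>0$ satisfies
$$\rho^*-\rho(\pi_K)\le\frac{2C_1t\log(2t)+2\lambda^{-1}\log|\mathcal A|}{K+1}.$$

*Proof.* Integrate (5) against $\nu^*$ and sum over $k<K$ to obtain
$$\sum_{k=1}^K\Delta_k\le\|u_0\|_{\rm sp}+\ell_0-\ell_K+\frac{\log|\mathcal A|}{\lambda_0}+\sum_{k<K}\varsigma_k.$$
Apply Proposition 1, use $\|u_0\|_{\rm sp}\le4t\bar r$ and $\Delta_0\le\bar r$, and rearrange. For the second claim, note that $G=\bar r=1$ and that $\Delta_k$ is nonincreasing. ∎

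### 3.5 Linear convergence

For a geometric rate we must also show that $\|u_k\|_{\rm sp}$ decays. This follows from one more application of Lemma 3. Let $D_K:=\langle\nu^*,\mathrm{KL}(\pi^*\|\pi_K)\rangle$.

**Theorem 2.** Suppose that Assumption 1 holds, $G<\infty$, and $(1-\theta)g_k\ge1$ for all $k$, where $0<\theta\le1/(8t)$. Set $\beta:=c_1\min\{\theta,1/H\}$ for a sufficiently small universal constant $c_1>0$. Then, for every $K\ge1$,
$$\Delta_K+\beta\omega D_K+\beta^2\|V_K-V^*\|_{\rm sp}\le Ce^{-\beta K}\Big(t\bar r+\frac{\log|\mathcal A|}{\lambda_0}\Big)+C\sum_{k<K}e^{-\beta(K-k)}\varsigma_k.$$

*Proof.* *Step 1: a recursion for the span.* Define
$$\bar u_0=u_0,\qquad\bar u_{k+1}=(1-\theta)\bar u_k+\theta u_k,$$
$$\xi_0=4t\bar r+2\theta\lambda_0^{-1}\log|\mathcal A|,\qquad \xi_{k+1}=(1-\theta)\xi_k+\theta\varsigma_k.$$
Then $u_k\le\bar u_k\le u_0$, so $X_k:=\max\bar u_k-\ell_k\ge\|u_k\|_{\rm sp}$. We claim that
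$$\mathcal L_{\pi^*}\bar u_k+\frac\theta{1-\theta}y_k\le\theta(\bar u_k-u_k)+\xi_k.$$
This holds for $k=0$. For the induction step, add $1-\theta$ times this inequality to $\theta$ times (5), and use $(1-\theta)g_k\ge1$. Consequently, $-\bar u_k$ is $(\pi^*,\theta X_k+\xi_k)$-superharmonic.

Let $m=\lceil3/\theta\rceil$ and $k=a+m$. Monotonicity gives $\bar u_k\le u_a+(1-\theta)^mX_a$. At a state common to the cores of $-\bar u_k$ and $u_a$, we find
$$\max\bar u_k-4t(\theta X_k+\xi_k)\le\ell_a+4t\Delta_a+e^{-3}X_a.$$
Since $4t\theta\le1/2$, it follows that
$$X_k\le\tfrac18X_{k-m}+2(\ell_{k-m}-\ell_k)+8t(\Delta_{k-m}+\xi_k)\qquad(k\ge m).\tag{10}$$
For $k<m$ we use instead $X_k\le4t\bar r+\ell_0-\ell_k$.

*Step 2: weighted sums.* Let $p_k=e^{\beta k}$ and $[x]:=\sum_{k=0}^Kp_kx_k$, with the convention $\varsigma_K=0$. Put
$$\Lambda:=\sum_{k<K}p_k(\ell_k-\ell_{k+1}),\qquad\mathcal E:=(H+t^2)\bar r+\lambda_0^{-1}\log|\mathcal A|+H[\varsigma].$$
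With $p_{-1}=0$, we have $\Lambda=\sum_{a<K}(p_a-p_{a-1})(\ell_a-\ell_K)$. Since $p_a-p_{a-1}\le\beta p_a$ for $a\ge1$, Proposition 1 gives
$$\Lambda\le(\tfrac14+c_1)[\Delta]+\mathcal E.\tag{11}$$

For $c_1\le1/8$, we have $e^{\beta m}\le2$ and $[\xi]\le C(\xi_0/\theta+[\varsigma])$. Summing (10) with weights $p_k$ yields
$$[X]\le\tfrac14[X]+4m\Lambda+16t[\Delta]+8t[\xi]+8mt\bar r.$$
Using $t\theta\le1/8$, we get
$$\theta[X]\le C(\Lambda+[\Delta]+\mathcal E).\tag{12}$$

Next, integrate (5) against $\nu^*$, multiply by $p_k$ and sum over $k<K$. We use three facts: $p_kg_k\ge p_{k+1}$, $\;g_{K-1}y_K\ge\omega\,\mathrm{KL}(\pi^*\|\pi_K)$, and $0\le\langle\nu^*,u_k\rangle-\ell_k\le X_k$. Summation by parts gives
$$e^{-\beta}\big([\Delta]+p_K\omega D_K\big)\le\Lambda+\beta[X]+C\mathcal E.\tag{13}$$

The constants $C$ in (12) and (13) do not depend on $c_1$. Since $\beta\le c_1\theta$, inequalities (11)–(13) with a small $c_1$ imply
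$$[\Delta]+p_K\omega D_K+\theta[X]\le C\mathcal E.$$
Finally, $\Delta_{k+1}\le\Delta_k+\varsigma_k$ gives $p_K\Delta_K\le\Delta_0+2\beta[\Delta]+2[\varsigma]$. The theorem follows because $\beta\mathcal E\le C(t\bar r+\lambda_0^{-1}\log|\mathcal A|+[\varsigma])$. ∎

**Corollary 1 (Iteration complexity).** Suppose that Assumption 1 holds and $\mathbb E[\varsigma_k]\le\sigma$ for all $k$. Choose
$$\lambda_k=\Big(1+\frac1{64t}\Big)^k\log|\mathcal A|\quad\text{if }\omega=0,\qquad\lambda_k=\frac1{64\omega t}\quad\text{if }\omega>0.$$
Then
$$\mathbb E[\rho^*-\rho(\pi_K)]\le Ct\bar r\exp\Big(-\frac K{Ct\log(2t)}\Big)+Ct\log(2t)\,\sigma.$$

*Proof.* In both cases $g_k=1+1/(64t)$, so $G^{64}\le e$. Moreover, $\lambda_0^{-1}\log|\mathcal A|\le64t\bar r$. Apply Theorem 2 with $\theta=1/(65t)$ and take expectations. ∎

Thus $O(t\log(2t)\log(t\bar r/\epsilon))$ critic calls of accuracy $O(\epsilon/(t\log 2t))$ give an $\epsilon$-optimal last iterate. For the entropy regularizer, the quantity $t\log(2t)$ replaces $(1-\Gamma)^{-1}$ in the linear rate of Li, Wu and Lan (2022), and irreducibility is not needed.

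The improvement concerns the number of policy updates. We do not claim a smaller total sample complexity, since the small-stepsize analysis of that paper tolerates much noisier critics.

## 4 Lower bounds: The limits of stepsize selection

In this section $\omega=0$, the critic is exact, and the initial policy is uniform.

### 4.1 Arbitrary stepsizes

The following example adapts the chain of Johnson et al. (2023). Arda and Eryilmaz (2026) give a related adaptation in terms of $\bar\chi$.

**Proposition 2.** For all integers $n\ge2$ and $N\ge1$, there is an AMDP with $t_{\rm mix}\le2n$ and $\log|\mathcal A|=O(\log n+N/n)$ on which PMD with any stepsizes has
$$\Delta_k\ge\tfrac12(1-1/n)^N\quad\text{for all }k<N.$$

*Proof.* Let $\gamma=1-1/n$, $b=\gamma^N/4$ and $|\mathcal A|=\lceil2n^2/b\rceil$, and put $p=1/|\mathcal A|$. The states are $0,\dots,N$. State 0 pays 1 and stays put. At a state $i\ge1$, one action advances to $i-1$ with reward 0, and all others stay with reward $b$. With probability $1/n$, each transition is replaced by a jump to $N$. Hence $t_{\rm mix}\le2n$.

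Let $U$ be the $\gamma$-discounted value of a policy in the process without jumps. Then $U$ is a differential value function of the AMDP, and $\rho=U(N)/n$. If the policy advances from $i$ with probability at most $p$, its Bellman equation gives $|U(i)-bn|\le pn^2$. If this holds at both $i$ and $i-1$, then staying at $i$ is at least as good as advancing, because $b\ge2pn^2$.

By induction, $\pi_k$ advances with probability at most $p$ at every $i>k$. For $k<N$ we obtain $\rho_k\le b+pn\le2b$, whereas $\rho^*\ge\gamma^N=4b$. ∎

Taking $N=n$ gives a cumulative gap of $\Omega(n)$. Taking $N$ of order $n\log(1/\epsilon)$ gives an $\Omega(n\log(1/\epsilon))$ bound on the number of iterations. Theorem 1 and Corollary 1 are therefore optimal up to factors logarithmic in $t$.

### 4.2 Rapidly increasing stepsizes

Neither the discounted guarantees nor the bounds in terms of $\bar\chi$ deteriorate when the stepsizes grow faster. One might therefore suspect that the dependence on $G$ is an artifact of our proof. The next theorem shows that it is necessary.

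**Theorem 3.** There is a universal constant $C_0$ with the following property. Let $n\ge4$ be an integer and let $g>1$ satisfy $F:=g^n\ge C_0n^4$. Then there is an AMDP with $t_{\rm mix}\le Cn$ and $|\mathcal S|,|\mathcal A|\le F^3$ such that, for all stepsizes with $\lambda_0\ge120\,n\log F$ and $\lambda_{k+1}\ge g\lambda_k$,
$$\rho^*-\rho(\pi_k)\ge\frac1{12n}\quad\text{for all }k<n\lfloor F^{1/4}\rfloor.$$

The proof is in Appendix A. In the construction, a good policy circles a ring, whereas the iterates take a wasteful shortcut. The information that the shortcut is wasteful travels along the ring at one state per iteration. During the $n$ iterations it needs, the relative weight of earlier evaluations falls by a factor of $F$. A bonus of order $F^{-1/2}$ per step then suffices to divert the method to the next shortcut.

The delay mechanism is in the spirit of the deceleration lanes that Friedmann (2009) and Fearnley (2010) use against policy iteration. Their constructions impose no bound on mixing.

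Together, Theorems 1 and 3 describe the schedules $\lambda_k=\lambda_0g^k$. Consider all AMDPs with $t_{\rm mix}\le t$ and $\log|\mathcal A|\le\lambda_0$. If $G=g^t\ge(2t)^C$ and $\lambda_0\ge Ct\log G$, then the worst-case value of $\sum_k\Delta_k$ is $G^{\Theta(1)}$. For doubling stepsizes it is $2^{\Theta(t)}$. For the constant stepsize $\lambda_0$, on the same instances, it is $O(t\log t)$.

## 5 Conclusions

Up to logarithmic factors, the uniform mixing time is the effective horizon of PMD, provided that the stepsizes grow by a bounded factor per mixing time. Under this condition, fast convergence needs neither irreducibility nor a bound on distribution mismatch. Without it, the iteration complexity can be exponential in the mixing time.

We leave open whether the factor $\log(2t)$ in $H$ is necessary, what the best exponent of $G$ is, and whether the analysis extends to general convex regularizers.

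## A Proof of Theorem 3

We first work with rewards in $[1-6n,1]$ and rescale them at the end. Set
$$\eta:=F^{-1/2},\qquad N:=\lfloor F^{1/4}\rfloor,\qquad L:=5n+1.$$
Congruences between indices $j$ and $l$ are taken modulo 3.

### A.1 The instance and its mixing time

The states form a ring together with $N+1$ lines.

- The *ring* is $\mathbb Z/3n\mathbb Z$. Its three *hubs* are $z_j=jn$, and its three *segments* are $I_j=\{jn+1,\dots,(j+1)n\}$.
- For $0\le j\le N$, *line* $j$ has states $x_{j,m}$ and $x'_{j,m}$ for $1\le m\le2n$. We let $x_{j,0}$ mean $z_{j+2}$, and we let $x'_{j,0}$ mean a uniformly random element of $\{z_{j+1},z_{j+2}\}$.

Set $\tau(s)=n+1$ at hubs and $\tau(s)=1$ elsewhere. Each action at $s$ has a destination and a payoff $R$. It earns reward $R/\tau(s)$, moves to its destination with probability $1/\tau(s)$, and otherwise stays at $s$.

Define $\phi:\mathbb Z\to\mathbb R$ by $\phi(0)=0$ and $\phi(i)-\phi(i-1)=\tau(i)$, so that $\phi(i+n)=\phi(i)+2n$. The actions are as follows.

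| State | Action | Destination | Payoff $R$ |
|---|---|---|---|
| ring state $i$ | main | $i-1$ | $\tau(i)$ |
| $i=(j+1)n-m$, $0\le m<n$ | side $j$ | $x_{j,2n}$ | $\phi(i)-\phi((j+2)n)+(Lj+m(j-2))\eta$ |
| $x_{j,m}$ | main | $x_{j,m-1}$ | $0$ |
| $x_{j,m}$ | side | $x'_{j,m-1}$ | $m\eta-2n(1-(j-4)\eta)$ |
| $x'_{j,m}$ | only action | $x'_{j,m-1}$ | $0$ |

For a policy $\pi$, let $q(s,a):=R+\mathbb E[V^\pi(\text{destination})]$. Then
$$V^\pi(s)=\sum_a\pi(a|s)q(s,a)-\tau(s)\rho(\pi),\qquad Q^\pi(s,a)-Q^\pi(s,a')=\frac{q(s,a)-q(s,a')}{\tau(s)}.\tag{14}$$
Always taking the main action earns average reward 1, so $\rho^*\ge1$.

We now bound the mixing time. Under any policy, the chain reaches a hub within $3n$ steps. It leaves that hub within $n+1$ steps with probability at least $1-e^{-1}$. Within $3n$ further steps it reaches a hub, which is a different one with probability at least $1/2$. Thus, from every initial state, some fixed pair of hubs is visited by time $8n$ with probability at least $1/12$.

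Any two pairs of hubs share a hub $z$. For any two initial states, there is therefore a hub $z$ that each chain occupies at time $8n$ with probability at least
$$\frac1{12}\Big(1-\frac1{n+1}\Big)^{8n}\ge\frac{e^{-8}}{12}.$$
So $P_\pi^{8n}$ contracts total variation by a universal factor, and $t_{\rm mix}\le Cn$.

### A.2 The intended trajectory

Iteration $k$ belongs to *phase* $l=\lfloor k/n\rfloor$. We give each ring state and each state $x_{j,m}$ one of three modes. Mode *main* allows only the main action. Mode *side* allows only one designated side action. Mode *free* allows both. All other actions are *forbidden*.

The modes at iteration $k$ are:

- In $I_l$, states $i\le k$ are main, and states $i>k$ are side, with side action $l$.
- All states of $I_{l-1}$ are main.
- All states of $I_{l+1}$ are free, with side action $l+1$.
- On a line $j\le l+2$, all states are main.
- On a line $j>l+2$, let $d=(k-(j-1)n)\bmod3n$. If $d\ge2n$, which means $l\equiv j+1$, all states are free. Otherwise $x_{j,m}$ is main for $m\le d$ and side for $m>d$.

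**Lemma 5.** Let $k<nN$, and let $\pi$ use only actions allowed at iteration $k$. Then $\rho(\pi)\le N\eta$. At each state with a mode, the values $q(\cdot)=q(s,\cdot)$ differ by at most $10n$, and the following hold.

1. Every action $a$ satisfies $q(\text{main})\ge q(a)-1/4$.
2. In modes main and free, $q(\text{main})\ge q(a)+\eta$ for every forbidden action $a$.
3. If the mode is free at $k$, or side at both $k$ and $k+1$, then the designated side action beats every other action by at least $\eta$.
4. If the mode is side at $k$ and main at $k+1$, then the main action beats every other action by at least $2n$.

*Proof.* Write $\rho=\rho(\pi)$ and $V=V^\pi$. The symbol $\approx$ means equality up to $O(nN\eta)$. Since $nN\eta\le C_0^{-1/4}$, we may take all such errors to be below $1/8$.

*Step 1: the average reward.* Consider the loop that starts at $z_{j+1}$, takes $m$ main actions, takes side action $j$, and then takes main actions until it returns. Its payoff minus $\rho$ times its mean duration is
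$$\psi_{j,m}=L(j\eta-\rho)-m(\rho-(j-2)\eta).$$
Every excursion of $\pi$ from $z_{l-1}$ follows either a loop $(l+1,m)$ or the loop $(l,0)$. By (14), the expected value of $\psi$ over an excursion is zero. These expressions are all positive if $\rho<l\eta$, and all negative if $\rho>(l+1)\eta$. Hence $l\eta\le\rho\le(l+1)\eta$. It follows that
$$\psi_{l+1,m}\ge\psi_{l+1,m+1}+\eta,\qquad\psi_{l+1,n-1}\ge\psi_{l,0}+\eta,\qquad\psi_{l,0}\ge\psi_{j,m}+\eta\quad(j\le l-2).\tag{15}$$

*Step 2: values on the ring.* Represent the ring by the integers in $(k-3n,k]$. An allowed move, followed through its line if it is a side action, stays within this range. Its payoff is $\approx$ the resulting decrease in $\phi$. From every ring state, $z_{l-1}$ is reached in mean time $O(n)$, using at most one side action. After normalizing $V$, we therefore have
$$V(i)\approx\phi(i)\quad\text{for }k-3n<i\le k.\tag{16}$$

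Following the allowed actions from $z_l$ and from $z_{l+1}$ to $z_{l-1}$ also gives the exact relations
$$V(z_l)-V(z_{l-1})=2n(1-\rho),\qquad V(z_{l+1})-V(z_{l-1})=Ll\eta-2n-(3n+1)\rho.$$
Consequently,
$$V(z_l)-V(z_{l+1})=4n(1-l\eta)+(n+1)(\rho-l\eta).\tag{17}$$

*Step 3: comparisons on a line.* All routes through line $j$ have the same length. Relative to the all-main route, taking the side action at $x_{j,m}$ gains $\chi_m=m\eta+b$, where
$$b=\tfrac12\big(V(z_{j+1})-V(z_{j+2})\big)-2n(1-(j-4)\eta).$$
Put $\chi_0=0$. At $x_{j,m}$, the difference $q(\text{main})-q(\text{side})$ is an average of the numbers $\chi_{m'}-\chi_m$ with $m'<m$.

If $l\not\equiv j+1$, then (16) gives $b\approx-3n$. If $l\equiv j+1$, then (17) gives
$$b=2n(j-4-l)\eta+\tfrac{n+1}2(\rho-l\eta)\approx0.$$
In the latter case, $b\le-3n\eta$ when $j\le l+2$, and $b>0$ when $j\ge l+5$. This proves part 1 and the bound $10n$ on the lines. For the other parts:

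- At a main state, all lower states are main, so the main action wins by $-\chi_m\ge\eta$.
- At a free state, $b>0$, so the side action wins by at least $\eta$.
- At a state that remains side, the next state is also side, so the side action wins by exactly $\eta$.
- At a state passing from side to main, all lower states are main, so the main action wins by $-\chi_m\approx3n$.

*Step 4: comparisons on the ring.* Use the representatives of Step 2. By (16), $q(\text{main})\approx\phi(i)$, except at the lowest representative $i=k+1-3n$, where $q(\text{main})\approx\phi(i)+6n$. That state is the only one passing from side to main.

By Step 3, no route through a line beats the all-main route by more than $O(nN\eta)$. Up to such errors, side actions are therefore worth at most $\phi(i)$ at free and side states. At main states they are worth at most $\phi(i)-6n$, because their target hub lies beyond $k$ and its representative is lower by $3n$. In each case the value is within $3n+O(nN\eta)$ of the stated bound. This proves parts 1 and 4, part 2 for main states, and the bound $10n$.

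Now consider a free or side state. A side action $j$ with index above the designated one has $j>l+2$ and $l\not\equiv j+1$. The top state of its line is therefore in side mode, and the action is worth $\approx\phi(i)-3n$. It remains to compare the main action with side actions whose lines are all main.

At a free state, these comparisons are comparisons between loops. Side action $j$ corresponds to $\psi_{j,m}$. The main action corresponds to an average of $\psi_{l,0}$ and the $\psi_{l+1,m'}$ with $m'>m$. Thus (15) gives parts 2 and 3.

At a state that remains side, the next ring state is also side. Side action $l$ then beats the main action by $\psi_{l,m}-\psi_{l,m+1}\ge\eta$. It beats each side action of lower index by the difference in their payoffs, which is at least $\eta$. This gives part 3. ∎

### A.3 PMD follows the trajectory

Call the main action the *leader* in modes main and free, and call the designated side action the leader in mode side. At each state, pad the action set to size $\lceil2F^2\rceil$ with copies of the leader of iteration 0, or with copies of the only action. Copies have identical $Q$-values, so we merge their probabilities in the analysis. The instance has at most $F^3$ states and at most $F^3$ actions.

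Assume $\lambda_0\ge20\log F$. We prove by induction that, for all $k<nN$,
$$\pi_k(a|s)\le F^{-2}\,\pi_k(\text{leader}|s)\quad\text{for every action }a\text{ forbidden at iteration }k.\tag{18}$$
For $k=0$ this holds by the padding.

Suppose that (18) holds through iteration $k$, and let $j\le k$. At each state, $\pi_j$ puts total mass at most $1/F$ on forbidden actions. Let $\pi'_j$ be $\pi_j$ conditioned on the allowed actions. Apply (4) to this pair of policies, together with (1) and Lemma 5. For large $C_0$, we obtain
$$\|V^{\pi_j}-V^{\pi'_j}\|_{\rm sp}\le\frac{Cn^2}F\le\frac\eta2,\qquad\rho(\pi_j)\le N\eta+\frac{10n}F\le\frac12.\tag{19}$$
The comparisons of Lemma 5 therefore hold for the values $q_j$ of $\pi_j$, with error at most $\eta/2$.

Let $a^+$ be the leader at a state $s$ at iteration $k+1$, and let $a$ be forbidden there. By (3) and (14),
$$\log\frac{\pi_{k+1}(a^+|s)}{\pi_{k+1}(a|s)}\ge\frac Z{\tau(s)}-3\log F,\qquad Z:=\sum_{j\le k}\lambda_j\big(q_j(s,a^+)-q_j(s,a)\big).\tag{20}$$
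Note that $g-1\ge1/n$, since $g^n\ge e$. There are four kinds of transitions between modes.

*The leader is unchanged.* The action $a$ was already forbidden at iteration $k$. By parts 2 and 3 of Lemma 5, the probability ratio in (20) does not decrease, so (18) persists.

*From side to free.* This occurs only at the top of a line, where no action is then forbidden.

*From free to side.* The state was free during the last $n$ iterations. By part 3,
$$Z\ge\frac\eta2\lambda_k-11n\sum_{j\le k-n}\lambda_j\ge\lambda_k\Big(\frac\eta2-\frac{11n(n+1)}F\Big)\ge\frac{\eta\lambda_k}4\ge\frac{(n+1)\lambda_0}4.$$
The last step uses $\lambda_k\ge g^{n-1}\lambda_0\ge F^{3/4}\lambda_0$.

*From side to main.* By parts 1 and 4, together with $\sum_{j<k}\lambda_j\le n\lambda_k$,
$$Z\ge(2n-1)\lambda_k-\frac12\sum_{j<k}\lambda_j\ge\frac{(n+1)\lambda_0}4.$$

In the last two cases, the right-hand side of (20) is at least $\lambda_0/4-3\log F\ge2\log F$. This completes the induction.

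By (19) and $\rho^*\ge1$, the optimality gap is at least $1/2$ for all $k<nN$. Finally, replace each reward $r$ by $1+(r-1)/(6n)\in[0,1]$, and multiply the stepsizes by $6n$. The iterates are unchanged. The gap becomes at least $1/(12n)$, and the condition on the initial stepsize becomes $\lambda_0\ge120\,n\log F$. ∎
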